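# A Short Proof of the Causal Operator Formula and Its Exact Range of Validity

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal operator theorem of Aglietti, Damoulas, Álvarez and González expresses every intervention function of a causal graph as an integral of one base function. We prove the formula by substituting the structural equations into one another and conditioning twice, with no use of *do*-calculus or d-separation. The theorem needs a correction. Read literally it is false, and we give a five-node counterexample that satisfies all of its assumptions. We replace its hypothesis by a condition on bidirected edges and show that this condition is necessary as well as sufficient. The short proof therefore covers every graph and intervention set for which the formula is valid, with the original base function and integrating measure.

## 1 Introduction

Experiments on different parts of a system often inform one another. Two drugs may act on a disease through the same biomarker, so that a trial of one says something about the other. Aglietti et al. [1] formalized this by writing all the expected responses of an outcome $Y$ as linear transforms of a single function $f$. A Gaussian process prior on $f$ then gives a joint prior on all the responses, which is their DAG-GP model.

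Figure 1 shows both the idea and its limit. A treatment $X$ reaches $Y$ only through $Z$, and a covariate $K$ shares a hidden cause with $Y$. One hopes to recover the effect of $X$ by averaging the effect of $Z$ within levels of $K$. This works when the edge $W\leftrightarrow K$ is absent and can fail when it is present. This paper determines exactly which edges matter.

$$
\begin{array}{ccccc}
W & \leftrightarrow & K & \leftrightarrow & Y\\
 & \searrow & \downarrow & \nearrow & \\
X & \rightarrow & Z & &
\end{array}
$$

*Figure 1: A graph allowed by Theorem 3.1 of [1] in which its conclusion fails. A bidirected edge stands for a hidden common cause.*

### 1.1 Motivation and Contributions

The proof of Theorem 3.1 in [1] applies *do*-calculus three times. Each application needs a d-separation, which is stated there but not derived from the hypothesis. We work directly with the structural equations and obtain the following.

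- We give a short, self-contained proof of the formula. It assumes no densities, positivity or identifiability (Theorem 3.1).
- We show that the formula is valid only under the condition used in that proof (Theorem 3.2).
- We refute the literal statement of [1] (Proposition 3.1). If "confounded with $Y$" is instead taken to mean joined to $Y$ by a *path* of bidirected edges, we prove the statement with no further assumption (Corollary 3.1).

### 1.2 Related work

The base function and the operator are due to [1]. We know of no other proof of their theorem and no earlier correction. Later work couples intervention functions by other means, such as recursive substitution of the structural equations [2] or shared parameters [4].

Our tools are classical. Treating post-intervention values as functions of the exogenous variables is the standard semantics of structural models [5]. Our conditioning step is a form of the ignorability argument for covariate adjustment [6]. Closest in spirit is the complete adjustment criterion of Shpitser, VanderWeele and Robins [7]. It concerns a different formula, and its soundness is proved by d-separation in a twin network. We borrow their device of building a counterexample along one path and making the other nodes independent noise. Sets connected by bidirected paths are the c-components of Tian and Pearl [8]. The obstruction in Figure 1, a covariate that is both a collider and a confounder, is familiar from M-bias and butterfly bias [3]. None of these results is assumed in our proofs.

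## 2 Background and Problem setup

Let $\mathcal G$ be a finite graph with directed and bidirected edges and no directed cycle. A *root* is a node without parents. It may have bidirected edges.

A structural causal model (SCM) on $\mathcal G$ has finitely many independent exogenous variables and one equation
$$V=g_V(\mathrm{Pa}(V),\mathbf U_V)$$
for each node. Here $\mathbf U_V$ is a set of exogenous variables, and for distinct nodes $\mathbf U_V\cap \mathbf U_W=\varnothing$ unless $V\leftrightarrow W$. An equation may ignore some of its arguments. All spaces are standard Borel and all maps are measurable. An intervention replaces the equations of the chosen nodes by constants. Unless we say otherwise, a letter denotes the value of a variable without intervention.

### 2.1 Problem setup

Fix a real outcome $Y$ and a set $\mathbf X$ of other nodes, the treatments. For $\mathbf X_s\subseteq\mathbf X$, the intervention function is
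$$t_s(\mathbf x)=\mathbb E[Y\mid \mathrm{do}(\mathbf X_s=\mathbf x)],$$
where $Y$ is assumed integrable under the intervention.

In the notation of [1], $\mathbf I=\mathrm{Pa}(Y)$, the set $\mathbf C=\{K:K\leftrightarrow Y\}$ contains the nodes directly confounded with $Y$, and $\mathbf C^N$ contains the non-colliders in $\mathbf C$. A node $K\in\mathbf C$ with a parent $P$ is a collider on $P\to K\leftrightarrow Y$, so $\mathbf C^N$ consists of roots. One might also count a root with two bidirected edges as a collider. Our two theorems allow any set of roots in $\mathbf C$, so they cover both conventions. Put
$$\mathbf I_s^N=\mathbf I\setminus\mathbf X_s,\qquad \mathbf C_s^I=\mathbf C^N\cap\mathbf X_s,\qquad \mathbf C_s^N=\mathbf C^N\setminus\mathbf X_s .$$

The *base function* is
$$f(\mathbf v,\mathbf c)=\mathbb E[Y\mid \mathrm{do}(\mathbf I=\mathbf v),\mathbf C^N=\mathbf c]=\mathbb E[g_Y(\mathbf v,\mathbf U_Y)\mid \mathbf C^N=\mathbf c].\tag{1}$$
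The two expressions agree because an intervention does not change a root that it does not set. For a node in both $\mathbf I$ and $\mathbf C^N$, the conditioning refers to its pre-intervention value. We compute (1) for all $\mathbf v$ from one regular conditional distribution of $\mathbf U_Y$ given $\mathbf C^N$.

The formula to be proved is $t_s=L_s(f)$, where the *causal operator* is
$$L_s(f)(\mathbf x)=\iint f(\mathbf v,\mathbf c)\;p(d\mathbf c_s^I\mid \mathbf c_s^N)\;p\big(d\mathbf v_s^N,d\mathbf c_s^N\mid \mathrm{do}(\mathbf X_s=\mathbf x)\big).\tag{2}$$
As in [1], the coordinates of $\mathbf v$ in $\mathbf I\cap\mathbf X_s$ are read from $\mathbf x$, whereas $\mathbf c_s^I$ is integrated out. We call the formula *valid* for $(\mathcal G,\mathbf X_s)$ if it holds in every SCM on $\mathcal G$.

Theorem 3.1 of [1] asserts validity for all $\mathbf X_s$, given a standing assumption that the effects on $Y$ are identifiable and the following hypothesis.

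> **(H)** No node of $\mathbf C$ has both a parent and a child.

Here we read the "unconfounded" edges of [1] as directed edges. Nothing essential depends on this reading. Our two theorems do not use (H), and in our counterexample the only node of $\mathbf C$ has no incoming directed edge of any kind.

## 3 Transfer through the base function

We first prove the formula (§3.1) and then show that the proof misses no valid case (§3.2). The proofs are collected in Appendix A.

### 3.1 A condition for transfer

**Definition 3.1.** Let $\mathbf A_s$ be the set of nodes other than $Y$ that have a directed path to $Y$ on which no node, the first included, belongs to $\mathbf X_s\cup\mathbf C^N$. The set $\mathbf X_s$ is *shielded* if no bidirected edge joins $\mathbf A_s$ to $\mathbf C_s^N\cup\{Y\}$.

Thus $\mathbf A_s$ contains the nodes whose noise can still reach the parents of $Y$ once $\mathbf X_s$ and $\mathbf C^N$ are held fixed.

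**Theorem 3.1. Causal operator.** *Let $\mathbf C^N$ be any set of roots other than $Y$. If $\mathbf X_s$ is shielded, then $t_s=L_s(f)$ in every SCM on $\mathcal G$.*

The proof freezes the noise of $\mathbf A_s$. The parents of $Y$ then become a function of $\mathbf C_s^N$, and the formula reduces to the tower property of conditional expectation. The next result relates shielding to (H).

**Corollary 3.1. Role of the original hypothesis.** *Let $\mathbf C^N$ be the set of all roots in $\mathbf C$.*

*(a) Under (H), $t_s=L_s(f)$ whenever no bidirected edge joins $\mathbf A_s$ to $\mathbf C_s^N$.*

*(b) Redefine $\mathbf C$ as the set of nodes other than $Y$ joined to $Y$ by a path of bidirected edges, and $\mathbf C^N$ as its roots. Then (H) alone implies $t_s=L_s(f)$ for every $\mathbf X_s\subseteq\mathbf X$.*

### 3.2 Sharpness of the condition

**Theorem 3.2. Necessity of shielding.** *Let $\mathbf C^N$ be any set of roots directly confounded with $Y$. If $\mathbf X_s$ is not shielded, there is an SCM on $\mathcal G$ with a positive observational density in which $t_s(\mathbf x)\neq L_s(f)(\mathbf x)$ for every $\mathbf x$.*

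Hence the formula of [1] is valid for $(\mathcal G,\mathbf X_s)$ **if and only if** $\mathbf X_s$ is shielded. Hypothesis (H) and identifiability together do not guarantee this.

**Proposition 3.1. Failure of the literal statement.** *In Figure 1, let $X,W,K,Z$ be the treatments. Then (H) holds and the effect on $Y$ of every set of treatments is identifiable. Yet there is an SCM with a positive observational density in which*
$$\mathbb E[Y\mid\mathrm{do}(X=x)]=x\qquad\text{and}\qquad f\equiv0,$$
*whether or not $K$ is counted as a collider.*

Since $f\equiv 0$, no other choice of integrating measure could repair the formula in this example.

## 4 A view of the two proofs

The derivation in [1] uses Rule 2 of *do*-calculus once and Rule 3 twice. A complete proof along that route must verify three d-separations in modified graphs, and it relies on the soundness of *do*-calculus. The first of these separations does not follow from (H). In Figure 1, with $\mathbf X_s=\{X\}$, it requires every back-door path from $Z$ to $Y$ to be blocked. But $Z\leftarrow K\leftrightarrow Y$ is open if $K\notin\mathbf C^N$, and $Z\leftarrow W\leftrightarrow K\leftrightarrow Y$ is open if $K\in\mathbf C^N$.

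The proof in §A.1 needs a single independence, between two disjoint sets of exogenous variables. Beyond that it uses only conditional expectation and Tonelli's theorem. It does not depend on any other result of this paper.

## 5 Examples

Theorem 3.1 settles the three experimental graphs of [1] by inspection. In DAG1 and DAG3 we have $\mathbf C=\varnothing$, so every intervention set is shielded. In DAG2 the only bidirected edges join $Y$ to the two roots that form $\mathbf C^N$. Neither root belongs to any $\mathbf A_s$, so again every set is shielded. Our correction therefore does not affect the use of the formula in those experiments.

## 6 Conclusions

The causal operator formula is the tower property, applied after the upstream noise has been frozen. It is valid exactly when the graph makes that noise independent of the noise of $\mathbf C_s^N\cup\{Y\}$. We have kept the base function of [1] throughout. Which other base functions permit transfer to unshielded sets is a separate question.

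## 7 Broader Impact

A multi-task prior built on an invalid identity can impose false relations between experiments. Shielding can be checked by one backward search from $Y$ followed by a scan of the bidirected edges, so this risk can be assessed before any data are collected. The check presumes that the graph is correct.

## A Proofs

### A.1 Proof of Theorem 3.1

Write $\mathbf B=\mathbf C_s^N$, and let $\xi$ collect the exogenous inputs of the nodes in $\mathbf A_s$. By shielding, none of these is an input of $Y$ or of a root in $\mathbf B$. So $\xi$ is independent of $(\mathbf B,\mathbf U_Y)$.

The intervention $\mathrm{do}(\mathbf X_s=\mathbf x)$ leaves $\mathbf B$ unchanged, and every parent of a node in $\mathbf A_s\cup\{Y\}$ lies in $\mathbf A_s\cup\mathbf X_s\cup\mathbf B$. Substituting the equations of $\mathbf A_s$ in topological order therefore gives the post-intervention value of $\mathbf I$ as $h(\mathbf B,\xi)$, for a measurable map $h$.

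Let $\bar f(\mathbf v,\mathbf b)=\int f\big(\mathbf v,(\mathbf c_s^I,\mathbf b)\big)\,p(d\mathbf c_s^I\mid\mathbf b)$ be the inner integral in (2). For each constant $e$, conditioning on $\mathbf C^N$ and then on its subvector $\mathbf B$ gives
$$\mathbb E\,g_Y\big(h(\mathbf B,e),\mathbf U_Y\big)=\mathbb E\,f\big(h(\mathbf B,e),\mathbf C^N\big)=\mathbb E\,\bar f\big(h(\mathbf B,e),\mathbf B\big).$$
Integrate the two ends over $e$ against the law of $\xi$. By independence,
$$t_s(\mathbf x)=\mathbb E\,g_Y\big(h(\mathbf B,\xi),\mathbf U_Y\big)=\mathbb E\,\bar f\big(h(\mathbf B,\xi),\mathbf B\big)=L_s(f)(\mathbf x).$$
Tonelli's theorem justifies these steps when $g_Y\ge0$. In general, apply them to $g_Y^+$ and $g_Y^-$ and subtract. Both results are finite because $Y$ is integrable under the intervention. ∎

### A.2 Proof of Corollary 3.1

Every node of $\mathbf A_s$ has a child. If such a node were in $\mathbf C$, it would be a root by (H) and so lie in $\mathbf C^N$, contrary to the definition of $\mathbf A_s$. Thus $\mathbf A_s\cap\mathbf C=\varnothing$ under either definition of $\mathbf C$.

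In (a), this excludes bidirected edges from $\mathbf A_s$ to $Y$, and those to $\mathbf C_s^N$ are excluded by assumption. In (b), every bidirected neighbour of $\mathbf C_s^N\cup\{Y\}$ lies in $\mathbf C\cup\{Y\}$, hence outside $\mathbf A_s$. In both cases $\mathbf X_s$ is shielded and Theorem 3.1 applies. ∎

### A.3 Proof of Theorem 3.2

Take an edge $A\leftrightarrow K$ with $A\in\mathbf A_s$ and $K\in\mathbf C_s^N\cup\{Y\}$. Choose a path
$$A=Z_0\to\cdots\to Z_m=Z\to Y,\qquad m\ge0,$$
that avoids $\mathbf X_s\cup\mathbf C^N$. Let $U$, $U'$ and one $\epsilon_V$ for each node be independent standard normal variables. Set
$$Z_0=U+\epsilon_{Z_0},\qquad Z_i=Z_{i-1}+\epsilon_{Z_i}\quad(1\le i\le m),$$
and let $V=\epsilon_V$ at every node not otherwise specified. With or without the intervention, $Z=U+\sum_i\epsilon_{Z_i}$.

*Case $K=Y$.* Set $Y=ZU+\epsilon_Y$. Then $t_s(\mathbf x)=1$. Since $\mathbf C^N$ is independent of $(U,\epsilon_Y)$, we have $f\equiv0$, so $L_s(f)(\mathbf x)=0$.

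*Case $K\in\mathbf C_s^N$.* The edge $K\leftrightarrow Y$ is present, so we may set
$$K=U+U'+\epsilon_K,\qquad Y=ZU'+\epsilon_Y .$$
Then $t_s(\mathbf x)=0$, while $f(\mathbf v,\mathbf c)=z\,\mathbb E[U'\mid K=k]=zk/3$. The intervention changes neither $Z$ nor $K$, so $L_s(f)(\mathbf x)=\mathbb E[ZK]/3=1/3$.

In both cases the observational density given $(U,U')$ is a product of normal densities. Its average over $(U,U')$ is therefore positive. ∎

### A.4 Proof of Proposition 3.1

Here $\mathbf I=\{Z\}$ and $\mathbf C=\{K\}$. The node $K$ is a root, so (H) holds.

*The model.* Let $U,U'$ be uniform on $\{-1,1\}$ and let the $\epsilon$'s be standard normal, all independent. Set
$$X=\epsilon_X,\quad W=U+\epsilon_W,\quad K=UU'+\epsilon_K,\quad Z=XWK+\epsilon_Z,\quad Y=ZU'+\epsilon_Y .$$
The observational density is positive, as in §A.3. The sign $UU'$ is independent of $U'$, so $K$ is independent of $(U',\epsilon_Y)$. Hence $f\equiv0$, both for $\mathbf C^N=\{K\}$ and for $\mathbf C^N=\varnothing$. On the other hand,
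$$\mathbb E[Y\mid\mathrm{do}(X=x)]=x\,\mathbb E\big[(U+\epsilon_W)(UU'+\epsilon_K)U'\big]=x\,\mathbb E\big[U^2U'^2\big]=x .$$

*Identifiability.* Consider any SCM on this graph with a positive observational density. The three vectors $(W,K,\mathbf U_Y)$, $\mathbf U_X$ and $\mathbf U_Z$ are mutually independent. So the observational kernel $p(dz\mid x,w,k)$ is the law of $g_Z(x,w,k,\mathbf U_Z)$.

Under any intervention on the treatments, or none, the value of $Z$ is a function of $(\mathbf U_X,\mathbf U_Z)$ and the pre-intervention pair $(W,K)$. It is therefore independent of $\mathbf U_Y$ given that pair. It follows that $p(dy\mid z,w,k)$ is the law of $g_Y(z,\mathbf U_Y)$ given $(W,K)=(w,k)$, and that the post-intervention law of $Y$ is
$$\int p(dy\mid z,w,k)\;p(dz\mid x^*,w^*,k^*)\;p(dx)\;p(dw,dk).$$
A star replaces a value by the assigned one when that variable is intervened on. If $Z$ is intervened on, the second factor is replaced by the point mass at its assigned value. This expression involves only the observational law, so every effect is identifiable. ∎
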